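\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\title{Lipschitz-Bounded Equilibrium Networks, One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the well-posedness and Lipschitz theorems of Revay, Wang and Manchester for equilibrium networks with slope-restricted activations. The hard part of these theorems is that an equilibrium exists, which has been established through monotone operator theory or invariance of domain. We deduce it from the intermediate value theorem. If the output of one neuron is clamped and the remaining equations are solved, the signal that returns to that neuron has slope at most $\rho<1$, so at some point it equals the clamped value. The complete proof takes less than a page and adds no hypotheses. The same argument also yields the necessary and sufficient condition on the weights.
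\end{abstract}

\section{Introduction}

An equilibrium network defines its hidden units as the solution of a nonlinear equation \citep{bai,elghaoui}. Before such a model can be used, one needs to know that the equation has exactly one solution, and how strongly that solution reacts to the input. \citet{lben} answered both questions with matrix inequalities that involve a diagonal multiplier. Their well-posedness theorem is also the foundation of recurrent equilibrium networks \citep{ren}.

The parts of this result have had proofs of unequal difficulty. Uniqueness and the Lipschitz bound come from a short calculation that compares two solutions. Existence has required either a translation of the network into an operator splitting problem or a theorem of algebraic topology.

The contribution of this paper is to show that the short calculation gives existence too, when it is repeated with \emph{one neuron left out}. It then reduces the network to a single scalar equation, which is solved by a change of sign. We use no convex potential, resolvent, matrix inverse, differential equation or fixed-point theorem, and none of the results cited below is needed in the proof.

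\section{Related work}

\paragraph{Monotone Operators and Contraction Mappings.}
\citet{winston} write the activation as a proximal operator and the network as a monotone inclusion, which splitting methods solve. \citet{lben} extend this to weighted inner products and construct a convex potential for every slope-restricted activation. They present two existence proofs, by convex minimization and by a contracting ODE. As written in October 2020, both can fail for nonsymmetric weights (Appendix~\ref{app:original}), but their monotone inclusion does give a valid proof by standard theory \citep{bc}. Another route is offered by the homotopy theorem of \citet{chaffey}. It is stated for operators on $L_2$, but its proof adapts to our setting: one raises the feedback gain in small steps and applies Banach's theorem at each step.

\paragraph{Diagonal Stability and Nonlinear Circuits.}
The same equation describes the equilibria of Hopfield and firing-rate networks, where existence and uniqueness under diagonal stability go back at least to \citet{forti}. The shortest proof that we know in the literature is that of \citet[Proposition~IV.2]{retnaraj}, who show that the residual map is injective and proper and then apply Brouwer's invariance of domain.

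Closest in spirit to our argument is the older work of \citet{willson} and \citet{sandberg} on circuit equations $F(z)+Az=b$, where each component of $F$ is an increasing bijection of $\R$. The idea of solving for one unknown at a time belongs to that literature. For a neural network the role of $F$ is played by $\sigma^{-1}-\mathrm{id}$, which can be set-valued, flat, or defined only on an interval. Our induction never forms this inverse, so ReLU and saturating activations need no separate treatment.

\paragraph{Lipschitz Bounds.}
Bounding a network's gain by a weighted sum of sector inequalities is the method of \citet{fazlyab} and \citet{lben}. Our proofs of uniqueness and of the gain bound are their calculation, with a Schur complement replaced by completing a square. The simplification we claim concerns existence.

\section{Problem Formulation and Preliminaries}

\subsection{Problem statement}

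The network maps an input $x\in\R^d$ to an output $y\in\R^p$ through hidden units $z\in\R^n$:
\begin{equation}\label{eq:net}
  z=\sigma(Wz+Ux+b_z),\qquad y=W_oz+b_y.
\end{equation}
Here $W,U,W_o$ are real matrices and $b_z,b_y$ are real vectors of matching sizes. The activation acts by $\sigma(v)_i=\sigma_i(v_i)$, and the functions $\sigma_i:\R\to\R$ may differ between neurons. The network is \textbf{well-posed} if exactly one $z$ satisfies \eqref{eq:net} for each $x$ and $b_z$. It is \textbf{$\gamma$-Lipschitz} if, for fixed biases, $\|y-y'\|_2\le\gamma\|x-x'\|_2$ whenever the inputs $x,x'$ produce the outputs $y,y'$.

\subsection{Preliminaries}

Let $\mathbb{D}^+$ be the set of matrices $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$. We write $\ip{\xi}{\eta}_\Lambda=\sum_i\lambda_i\xi_i\eta_i$, and $\|\cdot\|_\Lambda$ for the associated norm. The prefix $\Delta$ denotes the difference between two values of a quantity. With $b=Ux+b_z$, the equation for the hidden units is
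\begin{equation}\label{eq:loop}
  z=\sigma(v),\qquad v=Wz+b.
\end{equation}

\section{Main Results}

We first state the hypotheses and the two theorems of \citet{lben}.

\begin{ass}\label{ass}
For each $i$ and all real $s\neq s'$, the slope $(\sigma_i(s)-\sigma_i(s'))/(s-s')$ lies in $[0,1]$.
\end{ass}

\begin{cond}\label{c1}
For some $\Lambda\in\mathbb{D}^+$ we have $2\Lambda-\Lambda W-W^\top\Lambda\succ0$.
\end{cond}

\begin{cond}\label{c2}
For a given $\gamma>0$ and some $\Lambda\in\mathbb{D}^+$ we have
\[
  2\Lambda-\Lambda W-W^\top\Lambda\succ\frac1\gamma\left(W_o^\top W_o+\Lambda UU^\top\Lambda\right).
\]
\end{cond}

\begin{thm}\label{t1}
Under Assumption~\ref{ass} and Condition~\ref{c1}, the network \eqref{eq:net} is well-posed, and it is $\gamma$-Lipschitz for some finite $\gamma$.
\end{thm}

\begin{thm}\label{t2}
Under Assumption~\ref{ass} and Condition~\ref{c2}, the network \eqref{eq:net} is well-posed and $\gamma$-Lipschitz for the given $\gamma$.
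\end{thm}

\subsection{Proof by Clamping a Neuron}\label{sec:proof}

If $z_i=\sigma_i(v_i)$ holds at two points, then $\Delta z_i=\theta\,\Delta v_i$ with $\theta\in[0,1]$. Since $\theta^2\le\theta$,
\begin{equation}\label{eq:sector}
  (\Delta z_i)^2\le\Delta z_i\,\Delta v_i.
\end{equation}
The matrix in Condition~\ref{c1} is positive definite, so it dominates $2(1-\rho)\Lambda$ for some $\rho\in[0,1)$. That is,
\begin{equation}\label{eq:rho}
  \ip{\xi}{W\xi}_\Lambda\le\rho\|\xi\|_\Lambda^2\qquad\text{for all }\xi\in\R^n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Uniqueness and Lipschitz continuity.} Take two solutions of \eqref{eq:loop}, with possibly different $b$. Summing \eqref{eq:sector} with weights $\lambda_i$ gives
\begin{equation}\label{eq:sum}
  \|\Delta z\|_\Lambda^2-\ip{\Delta z}{W\Delta z}_\Lambda\le\ip{\Delta z}{\Delta b}_\Lambda .
\end{equation}
By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
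\begin{equation}\label{eq:lip}
  (1-\rho)\|\Delta z\|_\Lambda\le\|\Delta b\|_\Lambda .
\end{equation}
Taking $\Delta b=0$ gives uniqueness. Taking $\Delta b=U\Delta x$ gives a finite Lipschitz bound, since $\Delta y=W_o\Delta z$.

\emph{Existence.} We show by induction on $n$ that Assumption~\ref{ass} and \eqref{eq:rho} make \eqref{eq:loop} solvable for every $b$. For $n=0$ there is nothing to solve. For $n\ge1$, clamp $z_n=t$ and set aside the equation $z_n=\sigma_n(v_n)$. What remains is a network of $n-1$ neurons with biases $b_i+W_{in}t$, and it inherits \eqref{eq:rho} (take $\xi_n=0$). It has a solution by induction. By \eqref{eq:lip} for this smaller network, the solution is unique and continuous in $t$.

Let $z(t)\in\R^n$ be that solution with $z_n(t)=t$ appended, and put
\[
  v(t)=Wz(t)+b,\qquad g(t)=\sigma_n(v_n(t)).
\]
Then $g$ is continuous, and the equation that we set aside reads $t=g(t)$.

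Take differences between the values at $t\ne0$ and at $0$, so that $\Delta z_n=t$ and $\Delta v=W\Delta z$. Using \eqref{eq:rho}, and \eqref{eq:sector} for $i<n$,
\begin{equation}\label{eq:key}
  \lambda_n t\,\Delta v_n
  =\ip{\Delta z}{W\Delta z}_\Lambda-\sum_{i<n}\lambda_i\,\Delta z_i\,\Delta v_i
  \le\rho\|\Delta z\|_\Lambda^2-\sum_{i<n}\lambda_i(\Delta z_i)^2
  \le\rho\lambda_nt^2 .
\end{equation}
Thus $\Delta v_n/t\le\rho$. As $\sigma_n$ has slopes in $[0,1]$ and $\rho\ge0$, also $(g(t)-g(0))/t\le\rho$. Since $\rho<1$, it follows that $t-g(t)\to\pm\infty$ as $t\to\pm\infty$. By the intermediate value theorem $t=g(t)$ for some $t$, and then $z(t)$ solves \eqref{eq:loop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The right side of Condition~\ref{c2} is positive semidefinite, so Condition~\ref{c1} holds with the same $\Lambda$ and the network is well-posed. For two inputs, put $w=U^\top\Lambda\Delta z$. Evaluate Condition~\ref{c2} on $\Delta z$, then use \eqref{eq:sum} with $\Delta b=U\Delta x$:
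\[
  \|\Delta y\|_2^2+\|w\|_2^2
  \le2\gamma\left(\|\Delta z\|_\Lambda^2-\ip{\Delta z}{W\Delta z}_\Lambda\right)
  \le2\gamma\,w^\top\Delta x
  \le\|w\|_2^2+\gamma^2\|\Delta x\|_2^2 .
\]
Cancelling $\|w\|_2^2$ gives $\|\Delta y\|_2\le\gamma\|\Delta x\|_2$.
\end{proof}

Both theorems are now proved. The rest of the paper illustrates the argument and compares it with others.

\begin{ex}\label{ex}
The weight matrix
\[
  W=\begin{bmatrix}0&2\\-2&0\end{bmatrix}
\]
satisfies \eqref{eq:rho} with $\Lambda=I$ and $\rho=0$. Clamping the second neuron gives $g(t)=\sigma_2\bigl(b_2-2\sigma_1(2t+b_1)\bigr)$. This function is continuous and nonincreasing, so its graph crosses the diagonal. Its slope can reach $-4$, and iterating it need not converge. A contraction argument has to transform the problem to control such negative feedback. A change of sign needs only an upper bound on the slope, which is what Condition~\ref{c1} supplies.
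\end{ex}

\subsection{Comparison with Other Proofs}

Every route to Theorem~\ref{t2} discussed here uses the calculation \eqref{eq:sum}. Table~\ref{tab} lists what each must add to obtain existence.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.3cm}|p{5.6cm}|p{4.6cm}|}\hline
Route & Additional construction & Source of existence\\\hline\hline
Splitting \citep{winston,lben} & Convex potential for $\sigma$, its subdifferential, resolvents & Maximal monotonicity and Banach's theorem\\\hline
Homeomorphism \citep{retnaraj} & Uniform invertibility of $I-KW$ for diagonal $0\preceq K\preceq I$, properness & Invariance of domain\\\hline
Homotopy, adapted from \citet{chaffey} & Networks with weights $\tau W$, a uniform step size in $\tau$ & Banach's theorem at every step\\\hline
Section~\ref{sec:proof} & One clamped neuron, inequality \eqref{eq:key} & Intermediate value theorem for each neuron\\\hline
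\end{tabular}
\caption{Ingredients of the existence proofs.}\label{tab}
\end{table}

The splitting proof can itself be shortened, by running the Peaceman--Rachford iteration directly on the nonexpansive map $2\sigma-\mathrm{id}$. This removes the convex analysis. One must still invert $2I-W$, change variables, prove that the Cayley transform $W(2I-W)^{-1}$ is a strict contraction, and apply Banach's theorem. Section~\ref{sec:proof} needs none of these steps and stays in the variables of the network.

\begin{remark}
Splitting has the advantage of providing an efficient algorithm. Our induction corresponds to $n$ nested scalar searches, and we do not propose it as a way to compute equilibria.
\end{remark}

\subsection{A Necessary and Sufficient Condition}

The induction also shows how much of Condition~\ref{c1} is needed. That condition makes a weighted sum of the numbers $\xi_i(\xi-W\xi)_i$ positive, and it is enough that one of them be positive.

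\begin{prop}\label{prop}
The network \eqref{eq:net} is well-posed for all $\sigma_1,\dots,\sigma_n$ satisfying Assumption~\ref{ass} if and only if
\begin{equation}\label{eq:P}
  \max_i\ \xi_i(\xi-W\xi)_i>0\qquad\text{for every }\xi\ne0.
\end{equation}
\end{prop}

Appendix~\ref{app:P} gives the few changes to the proof. Property \eqref{eq:P} is equivalent to positivity of all principal minors of $I-W$ \citep{fiedler}. Criteria of this type are classical \citep{sandberg}, and we claim no novelty for the statement.

\section{Conclusions}

The well-posedness and Lipschitz theorems for equilibrium networks follow from one scalar inequality, summed in two ways. The sum over all neurons gives uniqueness and the gain bound. The sum over all but one bounds the slope of the feedback that the remaining neuron receives, and the intermediate value theorem then gives an equilibrium.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:P}

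(\emph{if}): The left side of \eqref{eq:P} is continuous and homogeneous of degree two. By compactness of the unit sphere, it is at least $m\|\xi\|_2^2$ for some $m\in(0,1]$.

For two solutions of \eqref{eq:loop}, inequality \eqref{eq:sector} gives
\[
  \Delta z_i(\Delta z-W\Delta z)_i\le\Delta z_i\,\Delta b_i\le\|\Delta z\|_2\|\Delta b\|_2\qquad\text{for every }i.
\]
Hence $m\|\Delta z\|_2\le\|\Delta b\|_2$, which replaces \eqref{eq:lip}.

The first $n-1$ neurons inherit \eqref{eq:P}, because its $n$th term vanishes when $\xi_n=0$. We can therefore define $z(t)$, $v(t)$ and $g(t)$ by induction as before. For the differences between $t\ne0$ and $0$, the terms $\Delta z_i(\Delta z_i-\Delta v_i)$ with $i<n$ are nonpositive by \eqref{eq:sector}. The maximum is thus attained at $i=n$, and
\[
  t(t-\Delta v_n)\ge m\|\Delta z\|_2^2\ge mt^2 .
\]
So $\Delta v_n/t\le\rho$ with $\rho=1-m\in[0,1)$, and the proof ends as for Theorem~\ref{t1}.

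(\emph{only if}): Suppose that $\xi\ne0$ and $\xi_i(W\xi)_i\ge\xi_i^2$ for all $i$. Put $\theta_i=\xi_i/(W\xi)_i\in(0,1]$ when $\xi_i\ne0$, and $\theta_i=0$ otherwise. The activations $\sigma_i(s)=\theta_is$ satisfy Assumption~\ref{ass}. For $x=0$ and $b_z=0$, both $z=0$ and $z=\xi$ solve \eqref{eq:net}. \qed

\section{The Convex Program and the Contracting ODE}\label{app:original}

Table~\ref{tab} omits two arguments of \citet{lben} that might appear to give existence quickly. Both fail for the matrix $W$ of Example~\ref{ex}, which satisfies Condition~\ref{c1} with $\Lambda=I$.

\paragraph{Convex minimization.}
Their Proposition~2 identifies the equilibrium with the minimizer of a strongly convex function. For the identity activation that function is, up to a constant,
\[
  \tfrac12z^\top(I-W)z-b^\top z=\tfrac12\|z\|_2^2-b^\top z .
\]
Its minimizer $z=b$ satisfies $z=Wz+b$ only when $b=0$. The quadratic form loses the skew-symmetric part of $W$.

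\paragraph{Contraction in a constant metric.}
Let $f(v)=-v+W\sigma(v)+b$. The proof of their Proposition~4 asserts that some symmetric $P\succ0$ satisfies $\Delta v^\top P\,\Delta f<0$ whenever $\Delta v\ne0$. That antisymmetric weights can prevent this was shown by \citet[Theorem~7]{kozachkov}, and we include a direct check. With ReLU activations, $f$ is affine on the quadrants $v_1<0<v_2$ and $v_2<0<v_1$, with respective linear parts
\[
  A_1=\begin{bmatrix}-1&2\\0&-1\end{bmatrix},\qquad
  A_2=\begin{bmatrix}-1&0\\-2&-1\end{bmatrix}.
\]
For $\xi=(1,1)^\top$ and $\eta=(1,-1)^\top$ we have $A_1\xi=\eta$ and $A_2\eta=-\xi$. Small increments along $\xi$ in the first of these quadrants and along $\eta$ in the second would give both $\xi^\top P\eta<0$ and $-\eta^\top P\xi<0$, which is impossible.

\end{document}
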